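\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{On the limits of tail index estimation from ratios of the two largest values in groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The estimator of Davydov, Paulauskas and Ra\v ckauskas splits a heavy-tailed sample into $n$ groups of size $m$ and keeps the ratio of the two largest values in each group. We study all estimators based on these ratios, over a Hall--Welsh class with known second-order parameter $\zeta$. The minimax mean squared error has exact order $n^{-1}+(nm)^{-2\zeta/(1+2\zeta)}+q^{2m\zeta/(1+\zeta)}$, with an explicit $q\in(0,1)$. So the smallest groups that allow the optimal rate have logarithmic size. With the best $m$, the asymptotic minimax error exceeds that of the full sample by a factor which is equivalent to $\zeta/\pi$ as $\zeta\to\infty$.
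\end{abstract}

\section{Introduction}

The tail index is the basic parameter of a heavy-tailed law, and many estimators of it have been proposed and compared. Let $X_1,\dots,X_N$ be independent positive random variables with a common distribution function (d.f.) $F$. Comparisons are usually made under the condition of \textsc{Hall} (1982),
\begin{equation}\label{hall}
1-F(x)=C_1x^{-\alpha}+C_2x^{-\beta}+o(x^{-\beta}),\qquad x\to\infty,
\end{equation}
where $C_1>0$ and $0<\alpha<\beta$. We put $\zeta=(\beta-\alpha)/\alpha$. The usual benchmark is the estimator of $1/\alpha$ due to \textsc{Hill} (1975),
\[
\gamma_{N,k}=\frac1k\sum_{i=0}^{k-1}\ln\frac{X_{N,N-i}}{X_{N,N-k}},
\]
where $X_{N,1}\le\dots\le X_{N,N}$ are the order statistics.

Another construction goes back to \textsc{Davydov} et al (2000) and \textsc{Paulauskas} (2003). Split the sample into $n$ groups of size $m\ge2$, and let $\kappa_i$ be the second largest value of the $i$th group divided by the largest one. The DPR estimator of $\alpha/(1+\alpha)$ is $\hat p=n^{-1}\sum_i\kappa_i$. \textsc{Paulauskas} and \textsc{Vai\v ciulis} (2011a) found the main term of its bias. If $C_2\ne0$, its mean squared error (MSE) has order
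\begin{equation}\label{dpr}
n^{-1}+m^{-2\zeta},
\end{equation}
so the best $m$ has order $N^{1/(1+2\zeta)}$. They also computed the limit ratio of the minimal MSE of $\hat p$ to that of the Hill estimator. It always exceeds one, and by their formula it is equivalent to
\begin{equation}\label{rmmse}
\frac{(\alpha+1)^2}{\alpha(\alpha+2)}\cdot\frac{\zeta}{e},\qquad\zeta\to\infty .
\end{equation}

The same authors proposed the statistics $n^{-1}\sum_if(\kappa_i)$ and asked which $f$ are good, noting that the choice may depend on $\alpha$, $\beta$ and $N$. The function $f(x)=-\ln x$ gives an estimator of \textsc{Qi} (2010). For other choices see \textsc{Paulauskas} and \textsc{Vai\v ciulis} (2011b) and \textsc{Vai\v ciulis} (2012). Related procedures use all subsamples (\textsc{Wager} (2014), \textsc{Oorschot} et al (2023)) or the two largest values themselves (\textsc{B\"ucher} and \textsc{Haufs} (2025)). These works analyse particular estimators. The minimax lower bounds of \textsc{Hall} and \textsc{Welsh} (1984), \textsc{Drees} (2001) and \textsc{Carpentier} and \textsc{Kim} (2015) concern the full sample, and do not show what is lost in passing to the ratios.

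Here we ask how far (\ref{dpr}) and (\ref{rmmse}) can be improved by an \emph{arbitrary} function of $\kappa_1,\dots,\kappa_n$. As in the papers on lower bounds, we use a uniform version of (\ref{hall}). Fix $0<a<b$, $\zeta>0$ and $A\ge1$. Let $\Hc$ be the class of d.f.\ of positive random variables such that, for some $\alpha\in[a,b]$ and $C_1>0$,
\begin{equation}\label{class}
|1-F(x)-u(x)|\le A\,u(x)^{1+\zeta}\quad\text{for all }x>0,\qquad u(x)=C_1x^{-\alpha}.
\end{equation}
The class is scale invariant. Every $F$ satisfying (\ref{hall}) with $\alpha\in[a,b]$ and $\beta=\alpha(1+\zeta)$ belongs to it if $A$ is large enough. Put
\begin{equation}\label{q}
q=1-\max_{u>0}\big(u-Au^{1+\zeta}\big)=1-\frac{\zeta}{1+\zeta}\big(A(1+\zeta)\big)^{-1/\zeta}\in(0,1)
\end{equation}
and define the minimax risk
\[
\Rc(n,m)=\inf_{\hat\alpha}\sup_{F\in\Hc}\E\ln^2(\hat\alpha/\alpha).
\]
The infimum is over all measurable $\hat\alpha=\hat\alpha(\kappa_1,\dots,\kappa_n)$, which may depend on $n,m,a,b,A,\zeta$. Since $\alpha\in[a,b]$, the minimax MSE for $\alpha$, $1/\alpha$ or $\alpha/(1+\alpha)$ has the same order. Our first result determines this order for all $n$ and $m$.

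\begin{teo}\label{thm1}
There are $c,C>0$, depending only on $a,b,A,\zeta$, such that for all $n\ge1$ and $m\ge2$
\begin{equation}\label{main}
c\le\frac{\Rc(n,m)}{n^{-1}+(nm)^{-2\zeta/(1+2\zeta)}+q^{2m\zeta/(1+\zeta)}}\le C .
\end{equation}
In particular, as $N=nm\to\infty$, we have $\Rc(n,m)=O(N^{-2\zeta/(1+2\zeta)})$ if and only if
\[
\frac{1+\zeta}{1+2\zeta}\cdot\frac{\ln N}{\ln(1/q)}-O(1)\le m\le O\big(N^{1/(1+2\zeta)}\big).
\]
\end{teo}

Suppose that the data come in groups of a prescribed size and $n\to\infty$. Then the error $m^{-2\zeta}$ that remains in (\ref{dpr}) can be made exponentially small in $m$, but it cannot be removed. The reason is that a small ratio may come from a large maximum, or from a group in which all other values are close to zero. The next example shows that the second cause can hide the first completely.

\begin{teo}\label{thm2}
Let $m\ge2$ and $0<\alpha_0<\alpha$. There is $w\in(0,1)$ such that under the d.f.
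\[
F(x)=w\,x^{\alpha_0/(m-1)}\quad(0<x\le1),\qquad F(x)=1-(1-w)x^{-\alpha}\quad(x\ge1),
\]
which has tail index $\alpha$, we have $\Pp(\kappa_1\le t)=t^{\alpha_0}$ for $0\le t\le1$. Thus the ratios have exactly the same law as under the Pareto distribution with index $\alpha_0$.
\end{teo}

Now let $m$ be chosen freely, and put
\[
\Rc^{\kappa}(N)=\min_{2\le m\le N}\Rc([N/m],m).
\]
Let $\Rc^*(N)$ be the minimax risk, for the same class and loss, of estimators that use the full sample.

\begin{teo}\label{thm3}
For fixed $0<a<b$ and $A\ge1$,
\begin{equation}\label{pi}
\lim_{\zeta\to\infty}\frac1\zeta\liminf_{N\to\infty}\frac{\Rc^{\kappa}(N)}{\Rc^*(N)}
=\lim_{\zeta\to\infty}\frac1\zeta\limsup_{N\to\infty}\frac{\Rc^{\kappa}(N)}{\Rc^*(N)}=\frac1\pi .
\end{equation}
The same holds with $\Rc^*(N)$ replaced by $\Rc^H(N)$, the maximal risk over $\Hc$ of the Hill estimator projected onto $[1/b,1/a]$, with the best nonrandom $k$.
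\end{teo}

\begin{remark}
Formula (\ref{rmmse}) compares two estimators at a fixed $F$, whereas (\ref{pi}) compares maximal risks. In the latter sense no modification of the DPR estimator based on the same ratios avoids a loss linear in $\zeta$, and the best slope is $1/\pi$. Our lower bounds do not exclude smaller errors at an individual $F$.
\end{remark}

Section 2 contains the proofs of Theorems \ref{thm1} and \ref{thm2}. In Section 3 we compare the ratios with the full sample and prove Theorem \ref{thm3}.

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}

In this section $c$ and $C$ denote positive constants that depend only on $a,b,A,\zeta$. We write $\bar F=1-F$ and $\kappa=\kappa_1$. Let $M$ be the maximum of $m-1$ observations. For $t\ge1$ the events $\{X_i>t\max_{j\ne i,\,j\le m}X_j\}$, $i\le m$, are disjoint. Hence, for every $F$,
\begin{equation}\label{basic}
\Pp(\kappa<1/t)=m\,\E\bar F(tM)=m\int\bar F(tx)\dd F^{m-1}(x).
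\end{equation}
This is the distributional form of the formula for $\E\hat p$ in \textsc{Paulauskas} and \textsc{Vai\v ciulis} (2011a).

\bigskip
\noindent{\it Proof of Theorem \ref{thm2}.} Put $I(w)=\int_w^1(1-y)\dd y^{m-1}$. Split the integral in (\ref{basic}) into the parts $x>1$, $1/t<x\le1$ and $x\le1/t$. They equal, respectively,
\[
I(w)t^{-\alpha},\qquad
\frac{\alpha_0(1-w)w^{m-1}}{\alpha-\alpha_0}\big(t^{-\alpha_0}-t^{-\alpha}\big),\qquad
w^{m-1}\Big(1-\frac{m-1}{m}w\Big)t^{-\alpha_0}.
\]
The quotient $I(w)/((1-w)w^{m-1})$ tends to $\infty$ as $w\to0$ and to $0$ as $w\to1$. So it equals $\alpha_0/(\alpha-\alpha_0)$ for some $w$. For this $w$ the terms with $t^{-\alpha}$ cancel, and $\Pp(\kappa<1/t)$ is a multiple of $t^{-\alpha_0}$. As $F$ is continuous, $\Pp(\kappa<1)=1$, so the multiple is one. \qed

\medskip
The fact that, for $m=2$, the law of the ratio does not characterize the Pareto distribution goes back to \textsc{Rossberg} (1972).

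\bigskip
\noindent{\it The law of the ratio.} Let $F\in\Hc$ and write $\bar F(x)=u+\omega(u)$, where $u=u(x)$ and $\omega(0)=0$. Represent an observation as $X=F^{-1}(1-U)$ with $U$ uniform on $(0,1)$. Then $\bar F(X)\le U\le\bar F(X-)$, so
\begin{equation}\label{quant}
|U-u(X)|\le A\,u(X)^{1+\zeta}.
\end{equation}
The maximum in (\ref{q}) is attained at the point $u_*$ with $Au_*^\zeta=1/(1+\zeta)$. By monotonicity, $\bar F(x)\ge1-q$ whenever $u(x)\ge u_*$. Thus $U<1-q$ implies $u(X)<u_*$, and (\ref{quant}) gives
\begin{equation}\label{quant2}
U/2\le u(X)\le(1+1/\zeta)U\qquad\text{if }U<1-q .
\end{equation}

Let $\Gamma_1$ be standard exponential. We may take $M=F^{-1}(1-U')$ with $U'=1-e^{-\Gamma_1/(m-1)}$. Then $\E mU'=1$ and $mU'\le2\Gamma_1$. Put
\[
\xi=m\,u(M)\mathbf 1\{U'<1-q\}.
\]
By (\ref{quant}) and (\ref{quant2}), $|\xi-mU'|\le Cm(U')^{1+\zeta}$ if $U'<1-q$, and this bound is trivial otherwise. Therefore
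\begin{equation}\label{xi}
\xi\le C\Gamma_1,\qquad|\xi-mU'|\le Cm^{-\zeta}\Gamma_1^{1+\zeta},\qquad c\le\E\xi\le C .
\end{equation}
For the lower bound, note that $2\E\xi\ge\E mU'\mathbf 1\{U'<1-q\}$, which is positive and tends to $1$ as $m\to\infty$.

Let $V=\kappa^\alpha$. Since $\Pp(U'\ge1-q)=q^{m-1}$, formula (\ref{basic}) gives, for $0<v\le1$,
\begin{equation}\label{law}
\Pp(V<v)=v\,\E\xi+m\,\E\omega(v\xi/m)+\vartheta(v),\qquad0\le\vartheta(v)\le mq^{m-1}.
\end{equation}
In particular,
\begin{equation}\label{law2}
|\Pp(V<v)-v\,\E\xi|\le Cv(v/m)^\zeta+mq^{m-1},\qquad|\Pp(V<v)-v|\le Cm^{-\zeta}.
\end{equation}

\bigskip
\noindent{\it Proof of the upper bound in (\ref{main}).} We use only the lower tail of the ratios. (For a threshold applied to block maxima, see \textsc{Neves} and \textsc{Xu} (2025).) Let $\kappa_{(1)}\le\dots\le\kappa_{(n)}$ be the ordered ratios, and let $1/\hat\alpha$ be the projection of
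\[
\hat\gamma=\log_2\big(\kappa_{(2k)}/\kappa_{(k)}\big)
\]
onto $[1/b,1/a]$. The loss is at most $C\min\{1,(\alpha\hat\gamma-1)^2\}$. Put $N=nm$ and $\epsilon=(k/N)^\zeta+q^mN/k$. We claim that, for a small constant $c_1$ and $1\le k\le c_1n$,
\begin{equation}\label{up}
\E\ln^2(\hat\alpha/\alpha)\le C(k^{-1}+\epsilon^2).
\end{equation}
We may assume that $\epsilon$ is less than a small constant. Let $G$ be the d.f.\ of $V$ and let $y\in[k/(2n),4k/n]$. Apply the first bound in (\ref{law2}) at $v=(1\pm C'\epsilon)y/\E\xi$, with a large constant $C'$. These points lie in $(0,1]$ if $c_1$ is small, and we obtain
\[
G^{-1}(y)=(1+O(\epsilon))\,y/\E\xi .
\]
Write $\kappa_{(j)}^\alpha=G^{-1}(W_j)$ with uniform order statistics $W_j$, and put $d_j=nW_j/j-1$. Then $\E d_j^2\le C/j$. So $W_k$ and $W_{2k}$ lie in $[k/(2n),4k/n]$ outside an event of probability $O(1/k)$. When they do, $|\alpha\hat\gamma-1|\le C(|d_k|+|d_{2k}|+\epsilon)$. This proves (\ref{up}).

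Take $k=[N\lambda]$, where
\[
\lambda=\min\big\{c_1/m,\ \max\{N^{-1/(1+2\zeta)},\,q^{m/(1+\zeta)}\}\big\}.
\]
If $k=0$, then $n<1/c_1$ and the upper bound is trivial. Otherwise (\ref{up}) is at most $C((N\lambda)^{-1}+\lambda^{2\zeta}+q^{2m}\lambda^{-2})$. Each term is at most a constant times the denominator in (\ref{main}); when $\lambda=c_1/m$ we use $mq^m\le Cq^{m\zeta/(1+\zeta)}$.

\bigskip
\noindent{\it Proof of the lower bound in (\ref{main}).} It is enough to treat the three terms separately.

\medskip
{\it The first term.} We use the van Trees inequality (see \textsc{Gill} and \textsc{Levit} (1995)) in the following form. If a regular model has Fisher information at most $J$ on a parameter interval of length $2\Theta$, then the maximal MSE of any estimator on this interval is at least
\begin{equation}\label{vt}
(J+\pi^2/\Theta^2)^{-1}.
\end{equation}
The Pareto laws with $\alpha\in[a,b]$ belong to $\Hc$, because $A\ge1$. Under them $-\ln\kappa$ is exponential with rate $\alpha$, so the information about $\ln\alpha$ is $n$. Hence $\Rc(n,m)\ge c/n$.

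\medskip
{\it Two families in $\Hc$.} Below, $\|\cdot\|$ is the total variation norm. Put
\[
d=\tfrac12\big((1-q)/2\big)^{1+\zeta},\qquad p_0=1-q-d,
\]
so that $2d\le Ap_0^{1+\zeta}$. Let $\Delta>0$ satisfy $\Delta\le\zeta Ap_0^\zeta$ and $a(1+\Delta)\le b$. Define $z_1\ge0$ by $\Delta=\zeta A(p_0e^{-z_1})^\zeta$, and set
\[
u_0(z)=p_0e^{-z},\qquad u_1(z)=p_0e^{-z-\Delta(z-z_1)}.
\]
For $i=0,1$ let $H_i$ be the measure on $[0,\infty)$ with an atom of mass $d$ at $0$ and with $H_i(z,\infty)=\min\{u_0(z),u_i(z)\}$ for $z\ge0$. Both have mass $1-q$. They differ only on $(z_1,\infty)$, where they are $p_0e^{-z_1}$ times shifted exponential laws with rates $1$ and $1+\Delta$. Therefore
\begin{equation}\label{dist}
\|H_1-H_0\|\le C\Delta^{1+1/\zeta},\qquad
\int\Big(\frac{\mathrm dH_1}{\mathrm dH_0}-1\Big)^2\dd H_0\le C\Delta^{2+1/\zeta}.
\end{equation}
Let $\nu$ be a positive measure on $[0,\infty)$ with $\|\nu\|\le qd$, and let $\check\nu$ be its reflection in the origin. Consider the probability measures on $[-\infty,\infty)$
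\[
P_{i,\nu}=H_i+\check\nu+(q-\|\nu\|)\delta_{-\infty}.
\]
Let $P_{i,\nu}^K$ be obtained by replacing $\delta_{-\infty}$ with the uniform law on $[-2K,-K]$, where $p_0e^K\ge1$.

If $Z$ has law $P_{i,\nu}^K$, then the d.f.\ of $e^{Z/a}$ belongs to $\Hc$ and has index $a(1+i\Delta)$. To see this we check that $|\Pp(Z>z)-u_i(z)|\le Au_i(z)^{1+\zeta}$. For $z\ge0$ the left side vanishes unless $i=1$ and $z<z_1$. In that case
\[
0\le1-u_0(z)/u_1(z)\le\Delta(z_1-z)\le\Delta\zeta^{-1}e^{\zeta(z_1-z)}=Au_0(z)^\zeta\le Au_1(z)^\zeta .
\]
For $z<0$ we have $\Pp(Z>z)\ge1-q\ge u_i-Au_i^{1+\zeta}$ by (\ref{q}). For $-K\le z<0$ we have $u_i\ge p_0$, so $\Pp(Z>z)\le p_0+2d\le u_i+Au_i^{1+\zeta}$. For $z<-K$ we have $\Pp(Z>z)\le1\le u_i$.

\medskip
{\it The second term.} This is the two-point argument of \textsc{Hall} and \textsc{Welsh} (1984). Take $\nu=0$ and $\Delta=cN^{-\zeta/(1+2\zeta)}$ with small $c$. By (\ref{dist}), the $\chi^2$ distance between the laws of the two full samples is at most $1$. Hence every estimator has risk at least $c\Delta^2$ under one of them.

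\medskip
{\it The third term.} We construct $\nu_0$ and $\nu_1$ that exactly compensate for the difference between $H_0$ and $H_1$. They will be the positive and negative parts of one signed measure, as in lower bounds for contamination models (see \textsc{Chen} et al (2018)). Here, however, the law of the data depends nonlinearly on this measure.

Let $Y$ be the difference between the two largest of $m$ independent variables with law $P_{i,\nu}$. Let $S_i(\nu)$ be the law of $Y$ restricted to the event that at least two of the variables are finite. Write
\[
P_{i,\nu}=H_i+(q\delta_{-\infty}+\sigma),\qquad\sigma=\check\nu-\|\nu\|\delta_{-\infty},
\]
and expand $P_{i,\nu}^{\otimes m}$. The measure in parentheses has mass $q$ and is carried by $[-\infty,0]$. So the terms with at least two factors $H_i$ contribute $S_i(0)$, whatever $\nu$ is. Consider the other terms. Those with no factor $\sigma$ contribute nothing. Those with one factor $\sigma$ contribute $\ell\,H_i*\nu$, where $\ell=m(m-1)q^{m-2}$. Thus
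\begin{equation}\label{expand}
S_i(\nu)=S_i(0)+\ell\,H_i*\nu+Q_i(\nu),
\end{equation}
where $Q_i$ collects the terms with at most one factor $H_i$ and $j\ge2$ factors $\sigma$. For a given $j$, the masses of the factors other than $\sigma$, multiplied together and summed over these terms, give
\[
\binom mjq^{m-j}+m(1-q)\binom{m-1}jq^{m-1-j}\le\frac{m^{j+1}}{j!}\,q^{m-1-j}.
\]
Put $\eta=d/100$. If $\|\nu\|,\|\nu'\|\le\eta q/m$, then $\|\sigma^{\otimes j}-\sigma'^{\otimes j}\|\le2j(2\eta q/m)^{j-1}\|\nu-\nu'\|$. Summing over $j\ge2$ we get
\begin{equation}\label{lip}
\|Q_i(\nu)-Q_i(\nu')\|\le2m^2q^{m-2}(e^{2\eta}-1)\|\nu-\nu'\|\le\frac{d\ell}{10}\|\nu-\nu'\|.
\end{equation}
Also $Q_i(0)=0$ and $\|S_1(0)-S_0(0)\|\le m\|H_1-H_0\|$.

The Laplace transform of $H_0$ is $(ds+1-q)/(1+s)$. Hence $H_0$ has the convolution inverse
\[
H_0^{-1}=d^{-1}\delta_0-p_0d^{-2}e^{-(1-q)z/d}\,\mathbf 1\{z>0\}\dd z,\qquad\|H_0^{-1}\|\le2/d .
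\]
Take $\Delta=c\,q^{m\zeta/(1+\zeta)}$, with $c$ so small that (\ref{dist}) gives $\|H_1-H_0\|\le d\eta q^{m-1}/8$. For signed measures $\tau=\tau^+-\tau^-$ on $[0,\infty)$ with $\|\tau\|\le\eta q/m$, define
\[
\mathcal A\tau=\ell^{-1}H_0^{-1}*\big\{S_1(0)-S_0(0)+\ell(H_1-H_0)*\tau^-+Q_1(\tau^-)-Q_0(\tau^+)\big\}.
\]
We have $\|\tau^+-\tau'^+\|+\|\tau^--\tau'^-\|=\|\tau-\tau'\|$. So by (\ref{lip}) the Lipschitz constant of $\mathcal A$ is at most $(2/d)(d/10+d/10)<1/2$. Moreover,
\[
\|\mathcal A0\|\le\frac{2m}{d\ell}\cdot\frac{d\eta q^{m-1}}8\le\frac{\eta q}{2m}.
\]
Thus $\mathcal A$ is a contraction of the ball into itself and has a fixed point $\tau$. Put $\nu_0=\tau^+$ and $\nu_1=\tau^-$. By (\ref{expand}), the equation $\mathcal A\tau=\tau$ says that
\begin{equation}\label{equal}
S_0(\nu_0)=S_1(\nu_1).
\end{equation}
The mass of $S_i(\nu)$ is the probability of at least two successes in $m$ trials with success probability $1-q+\|\nu\|$. So (\ref{equal}) forces $\|\nu_0\|=\|\nu_1\|$, and the number of finite variables in a group has the same law for $i=0$ and $i=1$.

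Now replace the infinite variables by independent uniform ones on $[-2K,-K]$, and let $K\to\infty$. There are three cases.
\begin{itemize}
\item If at least two variables were finite, $Y$ is unchanged with probability tending to one, and (\ref{equal}) applies.
\item If none was finite, the law of $Y$ does not depend on $i$.
\item If exactly one, say $Z$, was finite, then $Y=Z+KW$ with probability tending to one, where $W$ is independent of $Z$ and has a fixed density. Translation is continuous in $L^1$, so the law of $Y$ is within $o(1)$ in total variation of that of $KW$.
\end{itemize}
Consequently the total variation distance between the laws of $\kappa=e^{-Y/a}$ under $P^K_{0,\nu_0}$ and $P^K_{1,\nu_1}$ tends to zero. For every fixed $n$ the same holds for $(\kappa_1,\dots,\kappa_n)$. The two tail indices are $a$ and $a(1+\Delta)$, so
\[
\Rc(n,m)\ge\tfrac14\ln^2(1+\Delta)\ge c\,q^{2m\zeta/(1+\zeta)}.
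\]
This proves (\ref{main}). The last statement of Theorem \ref{thm1} follows by comparing the first and third terms with the second. \qed

\section{Comparison of estimators}

Put $\rho_N=A^{2/(1+2\zeta)}N^{-2\zeta/(1+2\zeta)}$, and let $\|\cdot\|_2$ be the norm of $L^2(0,\infty)$. We first give an upper and a lower bound for $\Rc^\kappa(N)/\rho_N$. Both hold for every $\zeta>0$, and each depends on an auxiliary function. We then choose the two functions so that the bounds agree as $\zeta\to\infty$. Matching a linear statistic with a one-dimensional subfamily is the method of \textsc{Donoho} and \textsc{Liu} (1991), applied to the full sample by \textsc{Drees} (2001). In the first two lemmas, constants may depend on all quantities fixed in the statement.

\begin{lem}\label{lemU}
Let $\varphi$ be a smooth real function on $(0,\infty)$ such that $|\varphi(v)|+|v\varphi'(v)|=O(\min\{v^{-1/4},v^{-\zeta-2}\})$ and
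\begin{equation}\label{norm}
\int_0^\infty\varphi(v)\dd v=0,\qquad\int_0^\infty\varphi(v)\ln v\dd v=-1 .
\end{equation}
Let $B>0$ be an upper bound for
\[
B(\varphi)=\int_0^\infty x^{1+\zeta}\big|\E\Gamma_1^{-1}\varphi'(x/\Gamma_1)\big|\dd x .
\]
Then
\[
\limsup_{N\to\infty}\frac{\Rc^\kappa(N)}{\rho_N}\le\Big(1+\frac1{2\zeta}\Big)\big(2\zeta B^2\|\varphi\|_2^{4\zeta}\big)^{1/(1+2\zeta)}.
\]
\end{lem}

\noindent{\it Proof.} Note that $B(\varphi)\le\Gamma(2+\zeta)\int v^{1+\zeta}|\varphi'(v)|\dd v$. Cut $\varphi$ off smoothly near $0$ and $\infty$, and restore (\ref{norm}) by adding small multiples of two fixed smooth functions with compact support. This changes $B(\varphi)$ and $\|\varphi\|_2$ arbitrarily little. Next, replacing $\varphi(v)$ by $\lambda\varphi(\lambda v)$ preserves (\ref{norm}), multiplies $\|\varphi\|_2^2$ by $\lambda$ and multiplies $B(\varphi)$ by $\lambda^{-\zeta}$. So we may assume that $\varphi$ has compact support in $(0,1)$.

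Take $m\sim(2\zeta A^2B^2N/\|\varphi\|_2^2)^{1/(1+2\zeta)}$ and $n=[N/m]$, so that $m^{-\zeta}$ has order $n^{-1/2}$. Let $\tilde\alpha$ be the projection of $\hat p/(1-\hat p)$ onto $[a,b]$. We correct this DPR estimator by setting
\[
\ln\hat\alpha=\ln\tilde\alpha-\frac1n\sum_{i=1}^n\varphi(\kappa_i^{\tilde\alpha}).
\]
All estimates below are uniform in $F\in\Hc$. Put $\delta=\ln(\tilde\alpha/\alpha)$. By (\ref{law2}), $\E\kappa=\alpha/(1+\alpha)+O(m^{-\zeta})$, so $\E\delta^4=O(n^{-2})$. Let $V_i=\kappa_i^\alpha$ and $\varphi_1(v)=\varphi'(v)v\ln v$. Taylor's formula gives
\[
\ln\frac{\hat\alpha}\alpha=-\frac1n\sum_i\varphi(V_i)+\delta\Big(1-\frac1n\sum_i\varphi_1(V_i)\Big)+O(\delta^2).
\]
By (\ref{norm}), $\int\varphi_1=1$. So (\ref{law2}) shows that the last two terms are $O(1/n)$ in $L^2$. It also shows that the variance of $\varphi(V)$ tends to $\|\varphi\|_2^2$.

For the bias, insert (\ref{law}) in $\E\varphi(V)=-\int\varphi'(v)\Pp(V<v)\dd v$. The term linear in $v$ disappears by (\ref{norm}). Substituting $x=v\xi$ and using $|\omega(u)|\le Au^{1+\zeta}$, we get
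\[
|\E\varphi(V)|\le Am^{-\zeta}\int_0^\infty x^{1+\zeta}\big|\E\xi^{-1}\varphi'(x/\xi)\big|\dd x+O(mq^m),
\]
where the variable under the expectation is $0$ if $\xi=0$. The map $t\mapsto t^{-1}\varphi'(\cdot/t)$ is continuous from $[0,\infty)$ to $L^1(x^{1+\zeta}\dd x)$, and its norm is a constant times $t^{1+\zeta}$. By (\ref{xi}), $\xi\to\Gamma_1$ uniformly in $F$, and $\xi\le C\Gamma_1$. So the integral tends to $B(\varphi)$ by dominated convergence. The risk is therefore at most
\[
(1+o(1))\big(\|\varphi\|_2^2\,m/N+A^2B^2m^{-2\zeta}\big),
\]
which is the stated bound for our $m$. \qed

\bigskip
Let $\Gamma_2$ have density $te^{-t}$ on $(0,\infty)$, and define $Tg(v)=\E g(v\Gamma_2)$. By Minkowski's inequality, $\|Tg\|_2\le\Gamma(3/2)\|g\|_2$.

\begin{lem}\label{lemL}
Let $h$ be a smooth real function on $(0,\infty)$ with $|h(x)|+|xh'(x)|=O(1/x)$ as $x\to\infty$. Suppose that $h(x)=-\ln x-c_0+r(x)$, where $|r(x)|\le Dx^\zeta$ for all $x>0$ and $|r(x)|+|xr'(x)|=O(x^{\zeta+1})$ as $x\to0$. Put $g(x)=(xh(x))'$. Then for every $\Theta>0$
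\[
\liminf_{N\to\infty}\frac{\Rc^\kappa(N)}{\rho_N}\ge\frac{(4D\Theta)^{-2/(1+2\zeta)}}{\|Tg\|_2^2+\pi^2/\Theta^2}.
\]
The same bound holds for $\Rc^*(N)$, with $g$ in place of $Tg$.
\end{lem}

\noindent{\it Proof.} Multiply $h$ by a smooth cut-off $\chi(x/L)$, where $0\le\chi\le1$, $\chi=1$ on $(0,1]$ and $\chi=0$ on $[2,\infty)$. For large $L$ this preserves $|r|\le Dx^\zeta$, and it changes $g$ arbitrarily little in $L^2$. So we assume that $h$ vanishes for large $x$. Then $\int g=0$.

\medskip
{\it The subfamily.} Define $\varepsilon$ by $N\varepsilon=(4D\Theta)^{2/(1+2\zeta)}/\rho_N$. Let $\theta=t/\sqrt{N\varepsilon}$ with $|t|\le\Theta$, so that $|\theta|\le A\varepsilon^\zeta/(4D)$. For large $N$, the function $ye^{\theta h(y/\varepsilon)}$ is a d.f.\ on $(0,1)$, because $xh'(x)$ is bounded. Let $U$ have this d.f., and let $X=U^{-1/\alpha_0}$ with a fixed $\alpha_0\in(a,b)$.

We check (\ref{class}) with $\alpha=\alpha_0(1-\theta)$. At the point $y^{-1/\alpha_0}$ take $u=ye^{-\theta(\ln x+c_0)}$, where $x=y/\varepsilon$. For $y\le1$ the tail of $X$ equals $ue^{\theta r(x)}$, and $\theta r(x)\to0$ uniformly, since $\theta\ln\varepsilon\to0$. It is thus enough to have $2|\theta r(x)|\le Au^\zeta$, which follows from
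\[
|r(x)|\le2Dx^\zeta e^{-\theta\zeta(\ln x+c_0)}.
\]
For large $N$ this holds on $[\varepsilon,1/\varepsilon]$, where the exponential tends to $1$ uniformly. It holds on $(0,\varepsilon)$ because $r=O(x^{\zeta+1})$. For $y>1$ the tail equals $1$ and $u\ge1-o(1)$, so (\ref{class}) follows from $A\ge1$.

\medskip
{\it The information in a ratio.} Let $m=m(N)$ attain the minimum in $\Rc^\kappa(N)$, and let $n=[N/m]$. It suffices to consider a subsequence along which $\Rc^\kappa(N)/\rho_N$ has a finite limit. By Theorem \ref{thm1}, $m\to\infty$ and $m\varepsilon=O(1)$ along it.

Expectations now refer to $\theta=0$. The density of $U$ is $f_\theta(y)=e^{\theta h(x)}(1+\theta xh'(x))$. Both $|g(x)|$ and $\theta^{-2}|f_\theta(y)-1-\theta g(x)|$ are $O(x^{-1/8})$ and vanish for large $x$. Let $\Sigma=\sum_{j\le m}g(U_j/\varepsilon)$. The variables $f_\theta(U_j)-1$ are independent and centered, so expanding the product gives
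\[
\E\Big(\prod_{j\le m}f_\theta(U_j)-1-\theta\Sigma\Big)^2=O\big(\theta^4(m\varepsilon+m^2\varepsilon^2)\big)=O(\theta^4m\varepsilon).
\]
Also $\E\Sigma^4=O(m\varepsilon)$. Take conditional expectations given $\kappa$. The likelihood ratio of $\kappa$ becomes $1+\theta S+\varrho$, where $S=\E(\Sigma\mid\kappa)$ and
\begin{equation}\label{lan}
\E S=\E\varrho=0,\qquad n\E\varrho^2\to0,\qquad n(N\varepsilon)^{-2}\E S^4\to0 .
\end{equation}
Let $U_{(1)}<\dots<U_{(m)}$ be the ordered $U_j$. The variable $\kappa^{\alpha_0}=U_{(1)}/U_{(2)}$ is uniform and independent of $(U_{(2)},\dots,U_{(m)})$. So, given $\kappa^{\alpha_0}=v$, the value of $S$ differs by a constant from $\E g(vU_{(2)}/\varepsilon)$. Hence
\[
\E S^2\le m\varepsilon\int_0^\infty\big(\E g(v\,mU_{(2)})\big)^2\dd v=m\varepsilon\big(\|Tg\|_2^2+o(1)\big).
\]
The last step uses Minkowski's inequality and the convergence of the density of $mU_{(2)}$ to $te^{-t}$ in $L^1(t^{-1/2}\dd t)$.

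Along a further subsequence, $n\E S^2/(N\varepsilon)\to J\le\|Tg\|_2^2$. By (\ref{lan}), Taylor's formula and Lyapunov's theorem, the log-likelihood ratio of $\kappa_1,\dots,\kappa_n$ is $tZ_N-t^2J/2+o_P(1)$, where $Z_N$ converges in law to $\mathcal N(0,J)$. Under such an expansion, the asymptotic minimax theorem (see \textsc{Le Cam} and \textsc{Yang} (2000)) states that the lower limit of the minimax MSE for $t\in[-\Theta,\Theta]$ is at least the minimax MSE for one observation from $\mathcal N(tJ,J)$. The latter is at least (\ref{vt}). Since $\sqrt{N\varepsilon}\ln(\alpha/\alpha_0)\to-t$ uniformly, the first statement follows.

For $\Rc^*(N)$ the same argument applies with $m=1$, with $U$ observed in place of $\kappa$, and with $S=g(U/\varepsilon)$. \qed

\bigskip
The operator $T$ multiplies $x^s$ by $\Gamma(2+s)$. The variance in both lemmas is governed by the line $\re s=-1/2$, and the bias by the line $\re s=\zeta$. We therefore need an analytic function whose modulus is nearly constant on the first line and nearly proportional to $|\Gamma(2+s)|$ on the second. This is the extremal situation in the three lines inequality of \textsc{Hirschman} (1952). An explicit solution is
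\[
\Phi(s)=\exp\{\zeta\psi(s/\zeta)\},\qquad
\psi(z)=\int_0^\infty\frac{\sinh zt-zt}{\sinh t}\,\frac{e^{-t}}{t^2}\dd t,\quad|\re z|<2 .
\]

\begin{lem}\label{lemPhi}
Let $\zeta\ge2$ and $s=\sigma+i\zeta y$ with real $\sigma,y$. Then $\Phi(0)=1$ and, with absolute constants,
\begin{align}
\ln|\Phi(s)|&=O\big(|\sigma|\,|s|/\zeta\big),&&|\sigma|\le3\zeta/2,\label{phi1}\\
\ln\big|\Gamma(2+s)/\Phi(s)\big|&=\zeta\ln(\zeta/\pi)+O(\ln\zeta+|y|),&&|\sigma-\zeta|\le1.\label{phi2}
\end{align}
\end{lem}

\noindent{\it Proof.} For $|\re z|\le3/2$ we have $|\cosh zt-1|\le C\min\{1,|z|^2t^2\}e^{3t/2}$. Since $e^{t/2}/\sinh t\le C/t$,
\[
|\psi'(z)|\le C\int_0^\infty\min\{t^{-2},|z|^2\}\dd t=2C|z|.
\]
Together with $\re\psi(iy)=0$ this gives (\ref{phi1}). For $z=1+iy$,
\[
\re\psi(z)=\int_0^\infty(\cos yt-1)\frac{e^{-t}}{t^2}\dd t+\int_0^\infty\Big(1-\frac t{\sinh t}\Big)\frac{e^{-t}}{t^2}\dd t .
\]
The first integral equals $\re(z\ln z)$. Indeed, both are even in $y$, vanish at $y=0$ and have second derivative $-1/(1+y^2)$.

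Insert a factor $t^\mu$ in the second integral. The result is analytic for $\re\mu>-1$, and for $\mu>1$ it equals
\[
\Gamma(\mu)\big\{(\mu-1)^{-1}-2^{1-\mu}\zeta_R(\mu)\big\},
\]
where $\zeta_R$ is the Riemann zeta function. As $\zeta_R(0)=-\frac12$ and $\zeta_R'(0)=-\frac12\ln2\pi$, its value at $\mu=0$ is $\ln\pi-1$. By the bound on $\psi'$, for $|\sigma-\zeta|\le1$,
\[
\ln|\Phi(s)|=\zeta\big\{\re(z\ln z)+\ln\pi-1\big\}+O(1+|y|).
\]
Stirling's formula gives
\[
\ln|\Gamma(2+s)|=\zeta\big\{\re(z\ln z)+\ln\zeta-1\big\}+O(\ln\zeta+|y|).
\]
Subtracting, we get (\ref{phi2}). \qed

\bigskip
\noindent{\it Proof of (\ref{pi}).} Let $\zeta\ge2$, and let $C$ denote absolute constants. We write $\int_{(\sigma)}$ for $(2\pi i)^{-1}$ times the integral upwards along $\re s=\sigma$. Every integrand below contains the factor $e^{s^2/\zeta^2}$. By (\ref{phi1}) and Stirling's formula, the other factors grow at most exponentially in $\operatorname{Im}s$. So contours may be moved within $-1\le\re s\le\zeta+1$, taking account of poles. The functions defined below are real by conjugate symmetry.

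On $\re s=-1/2$, the functions $|\Phi(s)^{\pm1}e^{s^2/\zeta^2}|$ are uniformly bounded and tend to $1$ pointwise as $\zeta\to\infty$, again by (\ref{phi1}). Hence, with $s=-1/2+i\tau$,
\begin{equation}\label{planch}
\frac1{2\pi}\int_{-\infty}^\infty\frac{|\Phi(s)^{\pm1}e^{s^2/\zeta^2}|^2}{1/4+\tau^2}\dd\tau\to1,\qquad\zeta\to\infty .
\end{equation}

\medskip
{\it Upper bound for the ratios.} Take
\[
\varphi(v)=-\int_{(-1/2)}v^{-1-s}\frac s{(1+s)^2}\,\frac{e^{s^2/\zeta^2}}{\Phi(s)}\dd s .
\]
Moving the contour to $\re s=-3/4$ and to $\re s=\zeta+1$ gives the decay required in Lemma \ref{lemU}. By Mellin inversion,
\[
\int_0^\infty v^s\varphi(v)\dd v=-\frac{s\,e^{s^2/\zeta^2}}{(1+s)^2\Phi(s)}
\]
near $s=0$, so (\ref{norm}) holds. By Plancherel's theorem and (\ref{planch}), $\|\varphi\|_2\to1$ as $\zeta\to\infty$. Since $\E\Gamma_1^{1+s}=\Gamma(2+s)$,
\[
\E\Gamma_1^{-1}\varphi'(x/\Gamma_1)=\int_{(-1/2)}x^{-2-s}\frac s{1+s}\,\frac{\Gamma(2+s)}{\Phi(s)}\,e^{s^2/\zeta^2}\dd s .
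\]
Move the contour to $\re s=\zeta-1$ if $x\le1$, and to $\re s=\zeta+1$ if $x>1$. Then (\ref{phi2}) gives
\[
B(\varphi)\le\zeta^C(\zeta/\pi)^\zeta\int_0^\infty\min\{1,x^{-2}\}\dd x .
\]
By Lemma \ref{lemU},
\begin{equation}\label{U}
\limsup_{N\to\infty}\Rc^\kappa(N)/\rho_N\le(1+o(1))\,\zeta/\pi,\qquad\zeta\to\infty .
\end{equation}

\medskip
{\it Lower bound for the ratios.} Take
\[
h(x)=\int_{(-1/2)}x^s\,\frac{\Psi(s)}{s^2}\dd s,\qquad\Psi(s)=\frac{\Phi(s)}{\Gamma(2+s)}\,e^{s^2/\zeta^2}.
\]
Moving the contour to $\re s=-1$ gives the behaviour at infinity required in Lemma \ref{lemL}. Moving it to the right across the pole at $0$, where $\Psi(0)=1$, gives
\[
h(x)=-\ln x-\Psi'(0)+r(x),\qquad r(x)=\int_{(\zeta)}x^s\,\frac{\Psi(s)}{s^2}\dd s .
\]
By (\ref{phi2}), $|r(x)|\le Dx^\zeta$ with $D=\zeta^C(\pi/\zeta)^\zeta$. The line $\re s=\zeta+1$ gives the required behaviour at zero. Since $\E\Gamma_2^s=\Gamma(2+s)$,
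\[
Tg(v)=\int_{(-1/2)}v^s\,\frac{1+s}{s^2}\,\Phi(s)e^{s^2/\zeta^2}\dd s ,
\]
and $\|Tg\|_2\to1$ by (\ref{planch}). Lemma \ref{lemL} with $\Theta=\zeta$ yields
\begin{equation}\label{L}
\liminf_{N\to\infty}\Rc^\kappa(N)/\rho_N\ge(1-o(1))\,\zeta/\pi,\qquad\zeta\to\infty .
\end{equation}

\medskip
{\it The full sample.} Repeat the last construction with $\Psi(s)=e^{s^2/\zeta^2}$. Now $D$ may be taken to be an absolute constant, and $\|g\|_2\to1$. So Lemma \ref{lemL} gives
\begin{equation}\label{L2}
\liminf_{N\to\infty}\Rc^*(N)/\rho_N\ge1-o(1),\qquad\zeta\to\infty .
\end{equation}

For the Hill estimator fix $\zeta$ and take $k\sim(3\zeta)^{-2/(1+2\zeta)}/\rho_N$, so that $3A(k/N)^\zeta\sim k^{-1/2}/\zeta$. By (\ref{quant}) and (\ref{quant2}),
\[
|\ln(u(X)/U)|\le(1+o(1))AU^\zeta,\qquad U\to0,
\]
uniformly in $\Hc$. Outside an event of probability $o(1/k)$, the $(k+1)$th smallest of $N$ uniform variables is at most $(5/4)^{1/\zeta}k/N$. Off this event, and for large $N$, R\'enyi's representation shows that $\alpha\gamma_{N,k}$ differs by at most $3A(k/N)^\zeta$ from the mean of $k$ independent standard exponential variables. After projection, the loss is bounded and is at most $x^2+O(|x|^3)$, where $x=\alpha\gamma_{N,k}-1$. Consequently
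\begin{equation}\label{U2}
\limsup_{N\to\infty}\Rc^H(N)/\rho_N\le(1+1/\zeta)^2(3\zeta)^{2/(1+2\zeta)},
\end{equation}
and the right side tends to $1$ as $\zeta\to\infty$. Since $\Rc^*(N)\le\Rc^H(N)$, relations (\ref{U})--(\ref{U2}) prove both statements of Theorem \ref{thm3}. \qed

\section*{References}

\begin{description}
\itemsep -.04cm

\item{\sc B\"ucher, A. and E. Haufs} (2025), Extreme value analysis based on blockwise top-two order statistics, arXiv:2502.15036.

\item{\sc Carpentier, A. and A.K.H. Kim} (2015), Adaptive and minimax optimal estimation of the tail coefficient, {\em Statist. Sinica}, 25, 1133--1144.

\item{\sc Chen, M., C. Gao and Z. Ren} (2018), Robust covariance and scatter matrix estimation under Huber's contamination model, {\em Ann. Statist.}, 46, 1932--1960.

\item{\sc Davydov, Yu., V. Paulauskas and A. Ra\v ckauskas} (2000), More on $P$-stable convex sets in Banach spaces, {\em J. Theoret. Probab.}, 13, 39--64.

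\item{\sc Donoho, D.L. and R.C. Liu} (1991), Geometrizing rates of convergence, III, {\em Ann. Statist.}, 19, 668--701.

\item{\sc Drees, H.} (2001), Minimax risk bounds in extreme value theory, {\em Ann. Statist.}, 29, 266--294.

\item{\sc Gill, R.D. and B.Y. Levit} (1995), Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, {\em Bernoulli}, 1, 59--79.

\item{\sc Hall, P.} (1982), On some simple estimates of an exponent of regular variation, {\em J. R. Stat. Soc. Ser. B}, 44, 37--42.

\item{\sc Hall, P. and A.H. Welsh} (1984), Best attainable rates of convergence for estimates of parameters of regular variation, {\em Ann. Statist.}, 12, 1079--1084.

\item{\sc Hill, B.M.} (1975), A simple general approach to inference about the tail of a distribution, {\em Ann. Statist.}, 3, 1163--1174.

\item{\sc Hirschman, I.I.} (1952), A convexity theorem for certain groups of transformations, {\em J. Analyse Math.}, 2, 209--218.

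\item{\sc Le Cam, L. and G.L. Yang} (2000), {\em Asymptotics in Statistics: Some Basic Concepts}, 2nd ed., Springer, New York.

\item{\sc Neves, C. and C. Xu} (2025), A hybrid-Hill estimator enabled by heavy-tailed block maxima, arXiv:2512.19338.

\item{\sc Oorschot, J., J. Segers and C. Zhou} (2023), Tail inference using extreme U-statistics, {\em Electron. J. Stat.}, 17, 1113--1159.

\item{\sc Paulauskas, V.} (2003), A new estimator for a tail index, {\em Acta Appl. Math.}, 79, 55--67.

\item{\sc Paulauskas, V. and M. Vai\v ciulis} (2011a), Once more on comparison of tail index estimators, arXiv:1104.1242.

\item{\sc Paulauskas, V. and M. Vai\v ciulis} (2011b), Several modifications of DPR estimator of the tail index, {\em Lith. Math. J.}, 51, 36--50.

\item{\sc Qi, Y.} (2010), On the tail index of a heavy tailed distribution, {\em Ann. Inst. Statist. Math.}, 62, 277--298.

\item{\sc Rossberg, H.J.} (1972), Characterization of the exponential and the Pareto distributions by means of some properties of the distributions which the differences and quotients of order statistics are subject to, {\em Math. Operationsforsch. Statist.}, 3, 207--216.

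\item{\sc Vai\v ciulis, M.} (2012), Asymptotic properties of generalized DPR statistic, {\em Lith. Math. J.}, 52, 95--110.

\item{\sc Wager, S.} (2014), Subsampling extremes: from block maxima to smooth tail estimation, {\em J. Multivariate Anal.}, 130, 335--353.

\end{description}

\end{document}
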